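# A linearly convergent interior point method in function space for state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coercive linear-quadratic optimal control problems for ordinary differential equations with finitely many pure state constraints of arbitrary, possibly different, orders. Given a strictly feasible control, and provided that the active constraints are linearly independent, a short-step barrier method converges linearly in function space. Neither strict complementarity nor any structure of the contact sets or the multipliers is required. The barrier function is rebuilt from the current slack whenever the path parameter has been halved. The method is a theoretical one: it uses exact Newton steps and two problem dependent parameters.

**Keywords:** interior point methods in function space, optimal control, state constraints, linear convergence

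**MSC:** 49M15, 49N10, 90C34, 90C51

## 1 Introduction

Interior point methods often solve discretized optimal control problems in a number of steps that hardly depends on the mesh. The finite dimensional theory, with its reduction factor $1-\mathrm{const}/\sqrt n$ for $n$ inequalities, does not account for this. Weiser [17] looked for an explanation in function space. What is known there depends on the type of the constraints.

- *Control and mixed constraints* have bounded multipliers under suitable conditions. For control constraints, a short-step method converges linearly [17]; see [14, 15] for superlinear results. Linear convergence persists if a state constraint is regularized to a mixed one with a fixed regularization parameter [10].

- *Pure state constraints* have measures as multipliers. The bound in [17] for the inverse of the Newton operator then grows like $\mu^{-3}$ and yields no convergence. Convergence of barrier methods was established later [12, 13]; see [1] for recent work. Kruse and Ulbrich [7] obtained complexity estimates by self-concordance. We know of no published result that provides a constant reduction factor. For the mesh dependence of active set strategies see [9].

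The difficulty grows with the order of the constraint. From order two on, multipliers typically have atoms at touch points. From order three on, touch points may accumulate [11].

The present paper proves linear convergence for state constraints of every order. We treat coercive linear-quadratic problems with finitely many affine state constraints. We assume that a strictly feasible control is known and that the active constraints are linearly independent at their respective orders, which is the usual regularity condition [2, 5]. The bounds need only be continuous. There may be infinitely many junctions, and several constraints of different orders may be active at once. The method performs one Newton step per reduction of $\mu$ by a fixed factor. Its iterates are strictly feasible, the states converge uniformly like $\sqrt\mu$, and the controls converge in $L_2$ like $\mu^{1/3}$. Accuracy $\epsilon$ is thus reached after $O(\log(1/\epsilon))$ Newton steps.

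We do not use the classical barrier $-\int\log s\,dt$, and we claim nothing about it. Our barrier puts a bounded weight on each of a number of cells, whose lengths adapt to the slack $s$. Within a cell, the weight goes to those constraints that span a nearly maximal volume. This is in the spirit of the volumetric barrier of Vaidya [16] and the weighted paths of Lee and Sidford [8], and it relies on the maximal volume principle [6]. The step sizes in [8, 16] deteriorate with the number of unknowns. We avoid this by estimates that are local in time, one of which adapts the decay argument of Demko [3]. The central point of the analysis is that all suitably weighted centers with the same $\mu$ have comparable slacks at every instant. A barrier built from one iterate therefore remains usable while $\mu$ is reduced by a fixed factor.

Nonlinear dynamics, control constraints and terminal equality constraints are not treated. The constants are far too large to be of practical use.

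Section 2 fixes the setting and Section 3 constructs the barrier. The central path is analyzed in Section 4. The main result is Theorem 5.2 in Section 5.

**Notation.** We set $\Omega=[0,1]$. The inner product and norm of $L_2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. On $H^k(\Omega)$ we use the norm
$$\|\phi\|_{(k)}^2=\sum_{j<k}\phi^{(j)}(0)^2+\|\phi^{(k)}\|_2^2 .$$
Divided differences are written $\phi[t_0,\dots,t_j]$. For their basic properties, the Hermite–Genocchi formula and the alternation theorem we refer to [4]. The generic constants $C,c>0$ never depend on $\mu$.

## 2 Problem setting

For controls $u\in L_2(\Omega)^{n_u}$ we consider
$$\min J(u)=\int_0^1\ell(t,y,u)\,dt+\ell_1(y(1)) \tag{1}$$
subject to
$$\dot y=Ay+Bu,\quad y(0)=y_0,\qquad s_i(u):=c_iy+d_i\ge0\ \text{ on }\Omega,\quad i=1,\dots,p .$$
Here $\ell(t,\cdot,\cdot)$ and $\ell_1$ are polynomials of degree at most two. The matrices $A,B$ and the coefficients of $\ell$ are Lipschitz continuous in $t$, and the $d_i$ are continuous. Define row vectors by $c_{i,0}=c_i$ and $c_{i,j+1}=\dot c_{i,j}+c_{i,j}A$. Throughout the paper we assume the following.

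- **(A1)** There are integers $k_i\ge1$, the orders, such that $c_{i,0},\dots,c_{i,k_i}$ are Lipschitz continuous and $c_{i,j}B=0$ for $j<k_i-1$. We set $E_i=c_{i,k_i-1}B$.
- **(A2)** $H=J''$ is coercive on $L_2$, and $R=\partial_u^2\ell$ is uniformly positive definite.
- **(A3)** A control $u^0$ with $s_i(u^0)>0$ on $\Omega$ for all $i$ is given.
- **(A4)** Let $u^*$ be the solution and $s^*=s(u^*)$. For each $t$, the rows $E_i(t)$ with $s_i^*(t)=0$ are linearly independent.

Let $X_i$ consist of those $\phi\in H^{k_i}(\Omega)$ whose derivatives of order less than $k_i$ vanish at $0$, and let $X=\prod X_i$. For $\phi\in X$ we write $\phi^{(k)}=(\phi_i^{(k_i)})_i$. By (A1), $z(u):=s(u)-s(0)$ belongs to $X$, and
$$Tu:=z(u)^{(k)}=(E_iu+c_{i,k_i}Su)_i ,$$
where $S$ is the control-to-state operator for $y_0=0$.

For a vector $\xi$ of measures let
$$\hat\xi_i(t)=\int_{[t,1]}\frac{(\tau-t)^{k_i-1}}{(k_i-1)!}\,d\xi_i(\tau).$$
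Then $\int\phi\,d\xi=\langle\hat\xi,\phi^{(k)}\rangle$ on $X$, and $\|\hat\xi\|_2\le|\xi|(\Omega)$. Sums over $i$ are understood in such expressions. By (A3) there are measures $\eta_i^*\ge0$ with
$$J'(u^*)=T^*\hat\eta^*,\qquad \int s^*d\eta^*=0. \tag{2}$$

Our estimates use the norm
$$[v]=\sup_I|I|^{-1/2}\Big|\int_Iv\,dt\Big|\le\|v\|_2 ,$$
where $I$ runs through all intervals, and the dual norm $[g]_*=\sup\{\langle g,v\rangle:[v]\le1\}\ge\|g\|_2$. By the bipolar theorem, the unit ball of $[\cdot]_*$ is the $L_2$-closed convex hull of the *atoms* $|I|^{-1/2}1_Ie$, $|e|=1$. Integration by parts gives
$$[g1_I]_*\le|I|^{1/2}\big(\sup_I|g|+\operatorname{Var}_Ig\big). \tag{3}$$
Hence multiplication by a function of bounded variation is bounded in both norms, and $[g]_*\le C\|g\|_{H^1}$. Moreover, $[g]_*\le C\|g\|_2$ for piecewise polynomials of bounded degree with a bounded number of pieces.

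Let $\mathcal A$ be the class of operators $M_0+K$, where $M_0$ is multiplication by a Lipschitz matrix function, and both $K$ and $K^*$ map $L_2$ boundedly into $H^1$. This class contains $H$ and $T$ and is closed under sums, products and adjoints. It contains the inverse of each coercive self-adjoint member with uniformly positive definite $M_0$, since
$$(M_0+K)^{-1}=M_0^{-1}-M_0^{-1}K(M_0+K)^{-1}.$$
By (3) we have $\|Kv\|_2\le C[v]$, so all members of $\mathcal A$ are bounded with respect to $[\cdot]$.

The operator $N=TH^{-1}T^*\in\mathcal A$ need not be invertible. It can be made so by a change away from the contact sets.

**Lemma 2.1.** *There are $\delta>0$, sets $O_i\subset\{s_i^*>\delta\}$, and a coercive self-adjoint $M\in\mathcal A$ with uniformly positive definite multiplication part, such that all signed measures $\xi$ satisfy*
$$\|MN\hat\xi-\hat\xi\|_2\le C|\xi|(O),\qquad|\xi|(O):=\sum_i|\xi_i|(O_i). \tag{4}$$

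*Proof.* By compactness there is $\delta>0$ such that, for every $t$, the rows $E_i(t)$ with $s_i^*(t)\le2\delta$ are independent. Let $O_{il}$ be the finitely many components of $\{s_i^*>\delta\}$ that meet $\{s_i^*\ge2\delta\}$, and put $O_i=\bigcup_lO_{il}$. Choose Lipschitz functions $\vartheta_{il}\ge0$ that are positive exactly on $O_{il}$. Define a self-adjoint $\tilde N\in\mathcal A$ by
$$\langle\tilde N\zeta,\zeta\rangle=\langle N\zeta,\zeta\rangle+\sum_{i,l}\min_Q\int\vartheta_{il}(\zeta_i-Q)^2dt .$$
Here $Q$ runs through the polynomials of degree less than $k_i$, except that $Q=0$ if $1\in O_{il}$. If $\xi_i$ has no mass in $O_i$ for any $i$, then $\tilde N\hat\xi=N\hat\xi$. Thus $M=\tilde N^{-1}$ satisfies (4), once $\tilde N$ is known to be coercive.

The multiplication part $ER^{-1}E^T+\operatorname{diag}(\sum_l\vartheta_{il})$ of $\tilde N$ is uniformly positive definite by the choice of $\delta$, and the remainder is compact. So it suffices to show that $\langle\tilde N\zeta,\zeta\rangle=0$ implies $\zeta=0$.

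Let $t_0\in\Omega$ be minimal with $\zeta=0$ on $(t_0,1)$, and suppose $t_0>0$. If $t_0\in O_i$, then $\zeta_i$ vanishes near $t_0$. The rows $E_i$ of the remaining indices are independent near $t_0$. Hence $T^*\zeta=0$ gives $|\zeta(t)|\le C\int_t^1|\zeta|$ there. Gronwall's lemma contradicts the minimality of $t_0$. □

In statements on a single constraint we drop the index $i$. The letter $P$ then always denotes a monic polynomial of degree $k-1$. Moving the zeros of $P$ to the nearest points of an interval $I$ does not increase $|P|$ on $I$.

**Lemma 2.2.** *Let $\eta\ge0$ be a finite measure on a closed interval $I$ with $|I|^{1/2}\int_I|P|\,d\eta\ge1$ for all $P$. Then all $\phi\in H^k(I)$ satisfy*
$$|I|^{j-k+1/2}\max_I|\phi^{(j)}|\le C\Big(\|\phi^{(k)}\|_{L_2(I)}+\int_I|\phi|\,d\eta\Big),\qquad0\le j<k. \tag{5}$$
*If $|\chi^{(l)}|\le\beta|I|^{-l}$ on $I$ for $1\le l\le k$, then*
$$\|(\chi\phi)^{(k)}-\chi\phi^{(k)}\|_{L_2(I)}\le C\beta\Big(\|\phi^{(k)}\|_{L_2(I)}+\int_I|\phi|\,d\eta\Big). \tag{6}$$
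*The constant depends only on $k$.*

*Proof.* Put $w=|\phi|+\epsilon$. Let $Q$ minimize $\varrho=\max_I|Q|/w$ among the monic polynomials of degree $j$. At its alternation points $t_0<\dots<t_j$ we have
$$1=Q[t_0,\dots,t_j]=\varrho\sum_l\frac{w(t_l)}{\prod_{n\ne l}|t_l-t_n|}.$$
Hence $\min_I|\phi^{(j)}|\le j!\,|\phi[t_0,\dots,t_j]|\le j!/\varrho$, and so $|Q|\min_I|\phi^{(j)}|\le j!\,w$ on $I$. Apply the hypothesis to $(t-t_0)^{k-1-j}Q$ and let $\epsilon\to0$. This gives
$$|I|^{j-k+1/2}\min_I|\phi^{(j)}|\le j!\int_I|\phi|\,d\eta .$$
Now (5) follows by descending induction on $j$, and (6) by Leibniz' rule. □

## 3 The barrier function

This section concerns a single constraint. The following property replaces the classical relation $s\eta=\mu$.

**Definition 3.1.** A continuous function $s>0$ and a finite measure $\eta\ge0$ on $\Omega$ are *$\gamma$-balanced at level $\mu$* if
$$\int_Is\,d\eta\le\gamma\Big(\mu+\sqrt{\mu|I|}\int_I|P|\,d\eta\Big) \tag{B1}$$
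for all closed intervals $I\subset\Omega$ and all $P$, and
$$\mu\max_\Omega\frac{|\phi|}{s}\le\gamma\Big(\sqrt\mu\,\|\phi\|_{(k)}+\int|\phi|\,d\eta\Big) \tag{B2}$$
for all $\phi\in H^k(\Omega)$.

Both conditions are preserved under convex combinations in $\eta$. Dividing $s$ and $\eta$ by $\sqrt\mu$ reduces the level to $1$.

For continuous $s>0$ define
$$\Lambda_s(I)=|I|^{1/2}\min_P\max_I\frac{|P|}{s}.$$
This quantity depends continuously on the endpoints of $I$ and tends to zero with $|I|$. Moreover, $|I|^{-1/2}\Lambda_s(I)$ is nondecreasing in $I$. Looking at the shortest subinterval, we find:
$$\text{if $I$ contains $n$ nonoverlapping intervals with }\Lambda_s\ge\lambda,\text{ then }\Lambda_s(I)\ge\sqrt n\,\lambda. \tag{7}$$

The barrier depends on a parameter $\kappa\ge1$ and a continuous reference slack $\bar s>0$. Let $c_k$ be the maximum of $\|P\|_{(k)}$ over all $P$ with zeros in $\Omega$, and put
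$$\lambda=(9c_k+16)\kappa,\qquad\varepsilon=\big(2\kappa^2(1+3\lambda)\big)^{-2},\qquad\nu=\lceil(3/\varepsilon)^{k+1}\rceil,\qquad q=3\nu .$$

*Cells.* Starting at $0$, divide $\Omega$ into closed intervals $Z$ with $\Lambda_{\bar s}(Z)=\lambda$, except that $\Lambda_{\bar s}(Z)\le\lambda$ for the last one. All cells but the last are called *full*.

*Nodes.* In each cell choose a maximal $\varepsilon$-separated set $\mathcal T_Z$ for the metric
$$\max\Big\{\frac{|t-t'|}{|Z|},\ \max_Q\Big|\frac{Q(t)}{\bar s(t)}-\frac{Q(t')}{\bar s(t')}\Big|\Big\},$$
where $Q$ runs through the polynomials of degree less than $k$ with $|Q|\le\bar s$ on $Z$. This metric embeds $Z$ into the unit ball of a normed space of dimension $k+1$. Hence $\#\mathcal T_Z\le\nu$.

*Barrier.* Let
$$G(t,t')=\sum_{j<k}\frac{(tt')^j}{(j!)^2}+\int_0^{\min(t,t')}\frac{(t-\tau)^{k-1}(t'-\tau)^{k-1}}{((k-1)!)^2}\,d\tau$$
be the reproducing kernel of $H^k(\Omega)$. Note that $G(t,t)<4$. With $V_\emptyset=1$, define
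$$V_\Delta(s)=\frac{\det\big(G(t,t')\big)_{t,t'\in\Delta}^{1/2}}{\prod_{t\in\Delta}s(t)},\qquad\Psi(s)=\sum_Z\frac1q\log\sum_{\Delta\subset\mathcal T_Z}V_\Delta(s)^q. \tag{8}$$

In each cell, regard $\Delta$ as a random set with probabilities proportional to $V_\Delta^q$. Let $\omega_Z(t)$ be the probability of $t\in\Delta$, and set
$$\eta_Z=\sum_{t\in\mathcal T_Z}\frac{\omega_Z(t)}{s(t)}\,\delta_t,\qquad\eta=\sum_Z\eta_Z .$$
With $x_t=\phi(t)/s(t)$ we obtain
$$\Psi'(s)\phi=-\int\phi\,d\eta,\qquad\Psi''(s)[\phi,\phi]=\sum_Z\Big(\sum_t\omega_Z(t)x_t^2+q\operatorname{Var}\sum_{t\in\Delta}x_t\Big), \tag{9}$$
where $\operatorname{Var}$ now denotes the variance. In particular, $\Psi$ is convex.

**Lemma 3.2.** *Suppose $s-\bar s\in H^k(\Omega)$, $\bar s/\kappa\le s\le\kappa\bar s$ and $[(s-\bar s)^{(k)}]\le\kappa$. Then for all cells $Z$, all $\phi\in H^k(\Omega)$ and all $P$,*
$$\max_Z\frac{|\phi|}s\le4\max_{\mathcal T_Z}\frac{|\phi|}s+[\phi^{(k)}], \tag{10}$$
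$$\max_Z\frac{|\phi|}s\le9\|\phi\|_{(k)}+16\int|\phi|\,d\eta_Z, \tag{11}$$
$$|Z|^{1/2}\int|P|\,d\eta_Z\ge1\qquad\text{if $Z$ is full}. \tag{12}$$
*Moreover, $(s,\eta)$ is $16(k+1)$-balanced at level $1$.*

It is essential that none of these constants depends on $\kappa$.

*Proof.* First we show that the nodes represent their cell. Let $P$ attain the minimum in $\Lambda_{\bar s}(Z)$, with zeros $t_1,\dots,t_{k-1}\in Z$. Then $|P|\le\lambda|Z|^{-1/2}\bar s$ on $Z$. Fix $t_0\in Z$. Newton's interpolation formula gives $\phi=Q+P\vartheta$, where $\deg Q<k$ and
$$\vartheta(t)=\phi[t_1,\dots,t_{k-1},t]-\phi[t_1,\dots,t_{k-1},t_0].$$
By the Hermite–Genocchi formula, $|\vartheta(t)-\vartheta(t')|\le[\phi^{(k)}]\,|t-t'|^{1/2}$.

If $[\phi^{(k)}]+\max_Z|\phi|/\bar s\le1$, it follows that $|\vartheta|\le|Z|^{1/2}$ and $|Q|\le(1+\lambda)\bar s$ on $Z$. Every $t\in Z$ has a node $t'$ within distance $\varepsilon$. The values of $\phi/\bar s$ at $t$ and $t'$ then differ by at most $(1+\lambda)\varepsilon+\lambda\varepsilon+\lambda\sqrt\varepsilon$. Hence, for all $\phi$,
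$$\Big|\frac{\phi(t)}{\bar s(t)}-\frac{\phi(t')}{\bar s(t')}\Big|\le\frac1{2\kappa^2}\Big([\phi^{(k)}]+\max_Z\frac{|\phi|}{\bar s}\Big). \tag{13}$$
For $\phi=s-\bar s$ the right hand side is at most $1/\kappa$, so $s(t')/\bar s(t')\le2s(t)/\bar s(t)$. For general $\phi$, (13) now yields
$$\frac{|\phi(t)|}{s(t)}\le2\frac{|\phi(t')|}{s(t')}+\frac12[\phi^{(k)}]+\frac12\max_Z\frac{|\phi|}s .$$
This proves (10).

Next, $V_\Delta$ is the volume spanned in $H^k(\Omega)$ by the vectors $a_t=G(\cdot,t)/s(t)$, $t\in\Delta$. Call $\Delta$ *dominant* if $V_\Delta$ is at least half the largest such volume in its cell. The other sets have total probability at most $2^{\nu-q}=4^{-\nu}$. They contribute at most $1$ to $\sum_t\omega_Z(t)$.

Let $\Delta$ be dominant and $t\in\mathcal T_Z$. Write $a_t=\sum_{t'\in\Delta}\alpha_{t'}a_{t'}+a^\perp$ with $a^\perp$ orthogonal to the $a_{t'}$. Adding $t$ to $\Delta$, or exchanging it for $t'$, at most doubles the volume. Thus $\|a^\perp\|_{(k)}\le2$ and $|\alpha_{t'}|\le2$, so that
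$$|x_t|\le2\|\phi\|_{(k)}+2\sum_{t'\in\Delta}|x_{t'}| .$$
Averaging over the dominant sets and using (10) gives (11), and with it (B2).

For a full cell and $P$ with zeros in $Z$, (11) gives
$$\frac\lambda\kappa\le\Lambda_s(Z)\le9c_k+16|Z|^{1/2}\int|P|\,d\eta_Z .$$
This proves (12).

It remains to prove (B1). Let $t_0<\dots<t_k$ be points of a dominant set $\Delta$, and put $h=t_k-t_0$. Removing $t_j$ at most doubles the volume, so $a_{t_j}$ has distance at least $1/2$ from the span of the other vectors. Hence there is $\phi$ with $\|\phi\|_{(k)}\le2$ that equals $s(t_j)$ at $t_j$ and vanishes on the rest of $\Delta$. Therefore
$$\frac{s(t_j)}{\prod_{l\ne j}|t_j-t_l|}=|\phi[t_0,\dots,t_k]|\le h^{-1/2}\|\phi^{(k)}\|_2\le2h^{-1/2}.$$
The $k$-th divided difference of $(t-t_0)P$ equals $1$, and so $1\le2h^{1/2}\sum_j|P(t_j)|/s(t_j)$. Splitting $\Delta\cap I$ into groups of $k+1$ points and averaging over $\Delta$, we get
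$$\int_Is\,d\eta_Z\le(k+1)\Big(1+2|I|^{1/2}\int_I|P|\,d\eta_Z\Big).$$
Apart from at most three exceptions, the cells meeting $I$ are full and contained in $I$. By (12) their number is at most $3+|I|^{1/2}\int_I|P|\,d\eta$. Summation over these cells gives (B1). □

## 4 The central path

### 4.1 A linear estimate

We need an estimate for Newton systems that does not depend on the number or the position of the nodes.

Let $M_0$ be a symmetric, uniformly positive definite Lipschitz matrix function on an interval $I\subset\Omega$. For each component $i$ let finitely many nodes $\tau$ be given, each with a scale $s_\tau>0$. For $\phi\in\prod H^{k_i}(I)$, let $x(\phi)$ be the vector of all numbers $\phi_i(\tau)/s_\tau$. For $I'\subset I$ let $\|\phi\|_{I'}^2$ be the sum of $\|\phi^{(k)}\|^2_{L_2(I')}$ and of the $x_\tau(\phi)^2$ with $\tau\in I'$. We abbreviate $H_0(I)=\prod H_0^{k_i}(I)$.

Let $W$ be a symmetric positive semidefinite matrix. We assume that the following hold for some integer $m\ge2$.

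- **(H1)** The entries of $W$ are bounded by $m$. They vanish unless the two nodes belong to the same component and are at most $m$ places apart.
- **(H2)** If $I'$ is spanned by $m$ consecutive nodes of component $i$, there is a smooth $\chi$ with values in $[0,1]$, equal to $0$ left of $I'$ and to $1$ right of $I'$, such that $\|(\chi\phi_i)^{(k_i)}\|_{L_2(I')}\le m\|\phi\|_{I'}$ for all $\phi$.
- **(H3)** $|x(\phi)|_2^2\le m\big(\|\phi^{(k)}\|_2^2+x(\phi)^TWx(\phi)\big)$ for all $\phi\in H_0(I)$.

We also admit the *pinned case*, in which $W=0$, $x=0$, and all functions are required to vanish at their nodes. By Rolle's theorem, (H1)–(H3) then hold with $m$ depending only on the orders.

**Proposition 4.1.** *Let the nodes lie in the interior of $I$. Suppose that $z\in\prod H^{k_i}(I)$ satisfies*
$$b(z,\phi):=\langle M_0z^{(k)},\phi^{(k)}\rangle+x(\phi)^TWx(z)=\langle g,\phi^{(k)}\rangle+f^Tx(\phi)$$
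*for all $\phi\in H_0(I)$. Then*
$$[z^{(k)}]_*+|x(z)|_1\le C\big([g]_*+|f|_1+\|z\|_I\big).$$
*The constant depends only on $m$, the orders, the number of components and the bounds for $M_0$.*

*Proof.* We use induction on the number of components. With no components there is nothing to prove.

In a first step we remove the boundary values. If component $i$ has more than $2m$ nodes, use (H2) to cut $z_i$ off to zero between its first $m$ and its last $m$ nodes. In either case, at most $2m$ outer nodes remain, and they divide $I$ into at most $2m+1$ pieces. On each piece replace the function by its two-point Hermite interpolant of degree $2k_i-1$. This does not increase the $L_2$ norm of the highest derivative.

We obtain $z^b$ with $z-z^b\in H_0(I)$ and $[(z^b)^{(k)}]_*+|x(z^b)|_1\le C\|z\|_I$. Moving $b(z^b,\cdot)$ to the right hand side, we may assume $z\in H_0(I)$ and have to prove the estimate without the term $\|z\|_I$.

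By linearity and lower semicontinuity, it suffices to treat the cases in which $g$ is an atom and $f=0$, or $f$ is a unit coordinate vector and $g=0$. Then $\|z\|_I\le C$ by (H3). Moreover, the right hand side depends only on derivatives of $\phi$ of order less than $k_i$ at no more than two points.

In the second step we prove decay. Starting from the left, divide $I$ into shortest blocks $I_n=(t_{n-1},t_n]$ that contain at least $m$ nodes of every component. The last block may be incomplete. In every block, some component has at most $m$ nodes. Call a block *special* if it is the last one or if its closure contains one of the two points above. Let $d(n)$ be the distance of $n$ from the indices of the special blocks, and put
$$\mathcal E_l=\sum_{d(n)\ge l}\|z\|_{I_n}^2 .$$

For $l\ge1$, (H2) provides componentwise cutoffs $\chi$ that vanish on the blocks with $d<l$ and equal $1$ on those with $d>l$. Then $b(z,\chi z)=0$, that is, $b(\chi z,\chi z)=-b((1-\chi)z,\chi z)$. By (H1), the right hand side involves only blocks with $|d-l|\le1$. With (H3) we obtain
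$$\mathcal E_{l+2}\le\mathcal E_{l+1}\le C(\mathcal E_{l-1}-\mathcal E_{l+2}).$$
So $\mathcal E_l$ decays geometrically. Only a bounded number of blocks share the same value of $d$, and therefore
$$\sum_n\|z\|_{I_n}\le C. \tag{14}$$

In the last step we fix a block $I_n$ and a component $i$ with at most $m$ nodes in it. Between these nodes, $(M_0z^{(k)})_i-g_i$ is a polynomial of degree less than $k_i$. Thus $\zeta=(M_0z^{(k)})_i1_{I_n}$ is piecewise polynomial with at most $m+3$ pieces, and $[\zeta]_*\le C\|z\|_{I_n}$.

Express $z_i^{(k_i)}$ through $\zeta$ and the other components. These then satisfy an equation of the same type on $I_n$, in which $M_0$ is replaced by a Schur complement and $W$ by a principal submatrix. Hypotheses (H1)–(H3) are inherited. The new right hand side has three parts:

- a Lipschitz multiple of $\zeta$;
- a bounded number of couplings to nodes outside the interior of $I_n$;
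- on special blocks only, the original data. On the other blocks $g$ is constant and does not contribute.

The induction hypothesis therefore bounds $[z^{(k)}1_{I_n}]_*+\sum_{\tau\in I_n}|x_\tau(z)|$ by $C\sum_{|n'-n|\le1}\|z\|_{I_{n'}}$, plus a constant if $I_n$ is special. Summing over $n$ and using (14) completes the proof. □

**Corollary 4.2.** *Let $I=\Omega$, where nodes at the endpoints are allowed. Assume (H1) and (H2), and assume (H3) on all of $X$. Let $M$ be as in Lemma 2.1. If $z\in X$ satisfies*
$$\langle Mz^{(k)},\phi^{(k)}\rangle+x(\phi)^TWx(z)=\langle g,\phi^{(k)}\rangle+f^Tx(\phi)\quad\text{for all }\phi\in X,$$
*then $[z^{(k)}]+|x(z)|_\infty\le C([g]+|f|_\infty)$.*

*Proof.* Let $z'$ solve the same equation with data $[g']_*+|f'|_1\le1$. By coercivity, $\|z'\|_\Omega\le C$. Write $M=M_0+K$ and note that $[Kz'^{(k)}]_*\le C$. Move this term and the couplings to nodes at the endpoints to the right hand side. Proposition 4.1 gives $[z'^{(k)}]_*+|x(z')|_1\le C$. By symmetry,
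$$\langle g',z^{(k)}\rangle+f'^Tx(z)=\langle g,z'^{(k)}\rangle+f^Tx(z')\le C([g]+|f|_\infty).\qquad□$$

**Corollary 4.3.** *Let $z_g$ minimize $\frac12\langle M\phi^{(k)},\phi^{(k)}\rangle-\langle g,\phi^{(k)}\rangle$ over all $\phi\in X$ with $s(0)+\phi\ge0$. Then $[z_g^{(k)}-z_{g'}^{(k)}]\le C[g-g']$.*

*Proof.* First impose the constraints at finitely many times only. Along the segment from $g$ to $g'$, the minimizer is then continuous and piecewise affine. On each piece, its derivative solves the pinned problem for the active times with right hand side $g'-g$. Corollary 4.2 gives the estimate. If the finite sets increase to a dense set, the minimizers converge in $X$. □

### 4.2 Convergence

Fix $\mu_0\in(0,1]$ with $5\sqrt{\mu_0}\le\min_{i,t}s_i(u^0)(t)$, and put
$$\gamma=32(1+\max k_i),\qquad\rho_0=\mu_0^{-1/2}\big(\|J'(u^0)\|_2+p\|T\|\big).$$
We call $u$ a *central point of level* $\mu\in(0,\mu_0]$ if there is $\eta$ such that each pair $(s_i(u),\eta_i)$ is $\gamma$-balanced at level $\mu$ and
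$$\|J'(u)-T^*\hat\eta\|_2\le\rho_0\sqrt\mu. \tag{15}$$
This definition does not refer to any barrier. Accordingly, the constants of this subsection do not depend on $\kappa$.

**Lemma 4.4.** *Central points of level $\mu$ satisfy*
$$\eta(\Omega)\le C,\qquad\int s\,d\eta\le C\mu^{2/3},\qquad\|u-u^*\|_2\le C\mu^{1/3},\qquad s_i\ge c\ \text{ on }O_i .$$

*Proof.* Let $\Gamma=\int s\,d\eta$. Testing (15) with $u-u^0$ gives
$$c\|u-u^0\|_2^2+\int s(u^0)\,d\eta\le\Gamma+C\|u-u^0\|_2 ,$$
and hence $\eta(\Omega)\le C(1+\Gamma)$. Applying (B1) on $n$ intervals of equal length, with $|P|\le1$, gives
$$\Gamma\le C\big(n\mu+\sqrt{\mu/n}\,\eta(\Omega)\big).$$
The choice $n=\lceil C'\mu^{-1/3}\rceil$ with large $C'$ proves the first two claims.

By (2) and (15),
$$c\|u-u^*\|_2^2\le\int(s-s^*)\,d(\eta-\eta^*)+C\sqrt\mu\,\|u-u^*\|_2 .$$
The integral is at most $\Gamma$, which proves the third claim. Consequently $s_i\ge\delta/2$ on $O_i$ for small $\mu$. For the remaining $\mu$, use $s_i\ge c\mu$, which is (B2) with $\phi=1$. □

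The next two lemmas concern a single constraint at level $1$, and $X$ stands for $X_i$. Their constants depend on $k$ and $\gamma$. For a balanced pair $(s,\eta)$, a time $t_0$ and $F\ge0$, let $e_F$ attain the minimum in
$$\mathcal V(F)=\min\Big\{\tfrac12\|e^{(k)}\|_2^2+\int e\,d\eta-F\,(s+e)(t_0):\ e\in X,\ s+e\ge0\Big\}.$$
We put $\psi(F)=\mathcal V(0)-\mathcal V(F)$. This is the energy gained when a force $F$ pulls at $t_0$. It determines $s(t_0)$ up to a constant factor.

**Lemma 4.5.** *With $F_0=1/(2\gamma s(t_0))$ we have*
$$[e_0^{(k)}]\le C,\qquad\psi(F_0)\le C,\qquad\psi(F)\ge Fs(t_0)-C\quad\text{for all }F\ge0 .$$

*Proof.* By (B1), the atoms of the measure $s\eta$ have mass at most $\gamma$. So we can divide $\Omega$ into closed intervals $I_n$ of $s\eta$-mass at most $4\gamma$, such that all but the last have mass at least $2\gamma$. By (B1), Lemma 2.2 applies on all but the last of them.

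Let $e=e_F$ with $0\le F\le F_0$, and put
$$a_n=\|e^{(k)}\|_{L_2(I_n)},\qquad b_n=\int_{I_n}|e|\,d\eta,\qquad D=\max_n(a_n^2+b_n).$$
We show that $D\le C$, and may assume $D\ge1$. Let $\beta=c/\sqrt D$ with a small $c$. Choose a smooth $\chi$ that equals $1$ on an interval where the maximum is attained. Moving away from there, let $\chi$ decrease by the factor $\exp(-\beta)$ across each interval, but keep it constant on the last one. With $\chi_n=\max_{I_n}\chi$ we have $\sum_n\chi_n\le C/\beta$. By (6), we can arrange that $\rho=(\chi e)^{(k)}-\chi e^{(k)}$ satisfies
$$\|\rho\|_{L_2(I_n)}\le C\beta\chi_n(a_n+b_n).$$

The function $(1-\chi)e$ is admissible. The variational inequality for $e$ and (B2) give
$$\langle e^{(k)},(\chi e)^{(k)}\rangle+\int\chi e\,d\eta\le F\,(\chi e)(t_0)\le\tfrac12\|(\chi e)^{(k)}\|_2+\tfrac12\int\chi|e|\,d\eta .$$
Since $e\ge|e|-2s$, it follows that
$$\sum_n\chi_n(a_n^2+b_n)\le C\sum_n\chi_n+C\sum_n\chi_n\big(\beta a_n(a_n+b_n)+\beta^2(a_n+b_n)^2\big).$$
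The last bracket is at most $C(\beta\sqrt D+\beta^2D)(a_n^2+b_n)$, so the last sum can be absorbed if $c$ is small. Hence $D\le C/\beta\le C\sqrt D$, and $D\le C$.

By (5), $|e^{(k-1)}|\le C|I_n|^{1/2}$ on all intervals but the last. If $[t,t']$ contains one of these intervals, this bound and $a_n\le C$ give $|e^{(k-1)}|\le C|t'-t|^{1/2}$ at $t$ and at $t'$. Otherwise $[t,t']$ is covered by three of the $I_n$, and the Cauchy–Schwarz inequality applies. Thus $[e^{(k)}]\le C$.

Now let $\chi$ equal $1$ on an interval $I_n\ni t_0$ and fall to zero across its neighbors. If the right neighbor is the last interval, let $\chi=1$ there as well. By (6),
$$\|(\chi e)^{(k)}\|_2+\int\chi|e|\,d\eta\le C .$$
For $F=F_0$, (B2) gives $|e_{F_0}(t_0)|\le Cs(t_0)$, and so $\psi(F_0)\le F_0(s+e_{F_0})(t_0)\le C$. Finally, $(1-\chi)e_0$ is admissible and vanishes at $t_0$. Inserting it gives $\mathcal V(F)\le\mathcal V(0)+C-Fs(t_0)$ for every $F$. □

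**Lemma 4.6.** *Let $(s,\eta)$ and $(s',\eta')$ be $\gamma$-balanced at level $1$, with $s'-s\in X$. Let $h=\hat\eta'-\hat\eta-(s'-s)^{(k)}$. Then $s'\le C's$ on $\Omega$, where $C'$ depends only on $k$, $\gamma$ and an upper bound for $[h]$.*

*Proof.* Fix $t_0$. For $0\le\alpha\le1$, add $\alpha\langle h,e^{(k)}\rangle$ to the functional in $\mathcal V$. Denote the resulting minimizers by $e_{\alpha,F}$ and the gain by $\psi(\alpha,F)$. The substitution $e=s'-s+e'$ shows that $\psi(1,\cdot)$ is the function $\psi$ of the pair $(s',\eta')$.

First impose $s+e\ge0$ only on a finite set containing $t_0$. Then $\psi$ is continuously differentiable, with
$$\partial_F\psi=(s+e_{\alpha,F})(t_0),\qquad\partial_\alpha\psi=\langle h,(e_{\alpha,0}-e_{\alpha,F})^{(k)}\rangle .$$
The minimizer is piecewise affine in $F$. Its derivative $\dot e$ vanishes at the active times and satisfies $\langle\dot e^{(k)},\phi^{(k)}\rangle=\phi(t_0)$ for all $\phi\in X$ that vanish there.

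Apply the pinned case of Proposition 4.1 on $[0,t_0]$ and on $[t_0,1]$. This gives
$$[\dot e^{(k)}]_*\le C\|\dot e^{(k)}\|_2=C\,\dot e(t_0)^{1/2}.$$
Integrate with respect to $F$, using the Cauchy–Schwarz inequality and $(s+e_{\alpha,0})(t_0)\ge0$. With $a=C[h]$ we obtain
$$\partial_\alpha\psi\le a\,(F\partial_F\psi)^{1/2}\le a\,(1+F\partial_F\psi).$$
Thus the derivative of $\alpha\mapsto\psi(\alpha,F\exp(-a\alpha))$ is at most $a$, and
$$\psi(1,F\exp(-a))\le\psi(0,F)+a .$$

This inequality persists as the finite sets increase to a dense set. Take $F=F_0$ and apply Lemma 4.5 to both pairs. The result is
$$\exp(-a)\,\frac{s'(t_0)}{2\gamma s(t_0)}\le C+a .\qquad□$$

**Theorem 4.7.** *Central points of level $\mu$ satisfy $[u-u^*]\le C\sqrt\mu$. Moreover, there is $\kappa_0\ge1$ such that any two central points $u,u'$ of levels $\mu$ and $\mu'\in[\mu/4,\mu]$ satisfy*
$$\kappa_0^{-1}s(u)\le s(u')\le\kappa_0s(u)\ \text{ on }\Omega,\qquad[T(u'-u)]\le\kappa_0\sqrt\mu .$$

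*Proof.* Lemma 4.5 with $F=0$, applied to each constraint and rescaled, provides $e\in X$ with $s+e\ge0$, $[e^{(k)}]\le C\sqrt\mu$, and
$$\langle\hat\eta+e^{(k)},(\phi-e)^{(k)}\rangle\ge0\quad\text{for all $\phi\in X$ with }s+\phi\ge0 .$$
In the notation of Corollary 4.3 this says that $z(u)+e=z_g$ for
$$g=M(Tu+e^{(k)})-\hat\eta-e^{(k)} .$$
Likewise $z(u^*)=z_{g^*}$ for $g^*=MTu^*-\hat\eta^*$.

By (2) and (15), $T(u-u^*)$ differs from $N(\hat\eta-\hat\eta^*)$ by $O(\sqrt\mu)$ in $L_2$. Furthermore $\eta^*(O)=0$, and $\eta(O)\le C\mu^{2/3}$ by Lemma 4.4. So (4) gives
$$\|MT(u-u^*)-(\hat\eta-\hat\eta^*)\|_2\le C\sqrt\mu. \tag{16}$$
Hence $[g-g^*]\le C\sqrt\mu$, and Corollary 4.3 yields $[T(u-u^*)]\le C\sqrt\mu$. The same bound follows for $[\hat\eta-\hat\eta^*]$ by (16), and then for $[u-u^*]$ by (2) and (15).

These bounds also hold for $u'$, and the pairs belonging to $u'$ are $4\gamma$-balanced at level $\mu$. After division by $\sqrt\mu$, Lemma 4.6 applies to each constraint, in both directions, with $[h]\le C$. □

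### 4.3 Existence

From now on $\kappa\ge4\kappa_0$ is fixed, and constants may depend on it. Let $\mu_\theta=2^{-\theta}\mu_0$ for $\theta\ge0$.

Given a strictly feasible control $\bar u_n$, construct the barrier (8) for each constraint from the reference slack $s_i(\bar u_n)/\sqrt{\mu_n}$. Let $\Psi_n(u)$ be the sum of these barriers, evaluated at $s_i(u)/\sqrt{\mu_n}$. Lemma 3.2 applies on the closed convex set
$$U_n=\big\{u:\ s(\bar u_n)/\kappa\le s(u)\le\kappa s(\bar u_n),\ \ [T(u-\bar u_n)]\le\kappa\sqrt{\mu_n}\big\}.$$
For $u\in U_n$ and $\mu\in[\mu_n/4,\mu_n]$ it shows that
$$-\mu\Psi_n'(u)=T^*\hat\eta,\quad\text{where each }(s_i(u),\eta_i)\text{ is $\gamma$-balanced at level }\mu. \tag{17}$$

We start with $\bar u_0=u^0$ and put $\Psi_{-1}=\Psi_0$, $U_{-1}=U_0$ and
$$r=\mu_0^{-1/2}\big(J'(u^0)+\mu_0\Psi_0'(u^0)\big).$$
By the choice of $\mu_0$, each constraint initially has a single cell. By Hadamard's inequality, $V_\Delta\le2/5$ at $u^0$ for all $\Delta\ne\emptyset$, so only the empty set is dominant. Hence $\eta_i(\Omega)\le1$ and $\|r\|_2\le\rho_0$, whatever the value of $\kappa$.

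For $n\le\theta\le n+1$ we pass gradually from the old barrier to the new one:
$$\Phi_\theta(u)=\frac{J(u)}{\mu_\theta}-\frac{\langle r,u\rangle}{\sqrt{\mu_\theta}}+(n+1-\theta)\Psi_{n-1}(u)+(\theta-n)\Psi_n(u). \tag{18}$$
The two definitions agree at integer $\theta$. The functional $\Phi_\theta$ is strongly convex on the set of strictly feasible controls. Its critical point $u_\theta$, if it exists, is the point of the *central path*. By the choice of $r$ we have $u_0=u^0$, and this is a central point of level $\mu_0$. Distances near the path are measured by
$$\|w\|_\theta=\mu_\theta^{-1/2}[w]+\max_i\max_\Omega\frac{|z_i(w)|}{s_i(u_\theta)} .$$

**Theorem 4.8.** *There are constants $\epsilon_0,C>0$, independent of $n$, with the following property. Suppose that for all integers $0\le j\le n$ the point $u_j$ exists, is central of level $\mu_j$, and satisfies $\|\bar u_j-u_j\|_j\le\epsilon_0$. Then the following hold for $n\le\theta\le n+1$.*

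1. *The point $u_\theta$ exists and is central of level $\mu_\theta$.*
2. *$\|\partial_\theta u_\theta\|_\theta\le C$.*
3. *If $\|u-u_\theta\|_\theta\le\epsilon_0$, then $u$ is strictly feasible, and $u^+=u-\Phi_\theta''(u)^{-1}\Phi_\theta'(u)$ satisfies*
$$\|u^+-u_\theta\|_\theta+\mu_\theta^{-1/3}\|u^+-u_\theta\|_2\le C\|u-u_\theta\|_\theta^2 .$$

*Proof.* Let $U=U_{n-1}\cap U_n$ and let $\epsilon_0$ be small. By Theorem 4.7, every central point with level in $[\mu_{n+1},\mu_n]$ satisfies the inequalities defining $U$ with $2\kappa_0\le\kappa/2$ in place of $\kappa$. In particular, it lies in the $L_2$-interior of $U$. Conversely, by (17) and $\|r\|_2\le\rho_0$, every critical point of $\Phi_\theta$ in $U$ is central of level $\mu_\theta$.

The minimizer of $\Phi_\theta$ over $U$ depends continuously on $\theta$. The set of $\theta\in[n,n+1]$ for which it is a critical point is closed and contains $n$. It is also open, since such a minimizer is central and hence interior. This proves the first claim. It also shows that $\|u-u_\theta\|_\theta\le\epsilon_0$ implies $u\in U$.

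Next we examine the nodes. By (12), applied at $u_n$ with $|P|\le1$, and by Lemma 4.4, the full cells of $\Psi_{n-1}$ satisfy $\sum|Z|^{-1/2}\le C\mu_n^{-1/2}$. Their lengths add up to at most $1$ for each constraint, so their number is at most $C\mu_n^{-1/3}$. The reference slacks of $\Psi_{n-1}$ and $\Psi_n$ are comparable. By (7), a cell of one barrier therefore meets only a bounded number of cells of the other one for the same constraint. In particular, both barriers together have at most $C\mu_n^{-1/3}$ nodes.

Let $\mu=\mu_\theta$ and $\|u-u_\theta\|_\theta\le\epsilon_0$. For the nodes of both barriers put $x(w)=(z_i(w)(\tau)/s_i(u)(\tau))$. By (9),
$$\Phi_\theta''(u)[w,w]=\mu^{-1}\langle Hw,w\rangle+x(w)^TWx(w)$$
with a positive semidefinite $W$. We check (H1)–(H3) for the scales $s_i(u)(\tau)/\sqrt\mu$.

Condition (H1) follows from the bounded overlap of the cells. Sufficiently many consecutive nodes span an interval containing a full cell, so (H2) follows from (12) and (6).

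For (H3), consider the barrier whose coefficient in (18) is at least $1/2$, in its scaled variables. On a full cell $Z$, continue $\phi|_Z$ to $\Omega$ by its Taylor polynomials of degree $k-1$ at the endpoints. Then (11), (12) and (5) give
$$\max_Z\frac{|\phi|}{s}\le C\Big(\|\phi^{(k)}\|_{L_2(Z)}+\int|\phi|\,d\eta_Z\Big).$$
On the last cell use (11) itself. Now square, sum over the cells, and use (9). This gives (H3) on $X$.

Consider the equation
$$\Phi_\theta''(u)[w,\varphi]=\mu^{-1/2}\langle\rho,\varphi\rangle+f^Tx(\varphi)\quad\text{for all }\varphi\in L_2, \tag{19}$$
and put $\varrho=\|\rho\|_2+|f|_\infty$. We claim that
$$\|w\|_\theta+\mu^{-1/3}\|w\|_2\le C\varrho. \tag{20}$$
Testing with $w$ and using (H3) and the number of nodes, we get
$$\mu^{-1/2}\|w\|_2+|x(w)|_2\le C\mu^{-1/6}\varrho .$$
This bounds the second term in (20).

Let $\xi$ be the vector of measures with mass $\mu(f-Wx(w))_\tau/s_i(u)(\tau)$ at each node $\tau$. Then (19) reads $Hw=T^*\hat\xi+\sqrt\mu\,\rho$. Since $s_i(u)\ge c$ on $O_i$ by Lemma 4.4, the Cauchy–Schwarz inequality gives $|\xi|(O)\le C\mu^{2/3}\varrho$. By (4),
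$$MTw=\hat\xi+\sqrt\mu\,g\qquad\text{with }\|g\|_2\le C\varrho .$$
This is the equation of Corollary 4.2 for $z(w)/\sqrt\mu$. Hence $\mu^{-1/2}[Tw]+|x(w)|_\infty\le C\varrho$. It follows that $[\hat\xi]\le C\sqrt\mu\,\varrho$, and then that $[w]\le C\sqrt\mu\,\varrho$. Finally, (10) extends the bound from the nodes to all of $\Omega$. This proves (20).

The path is differentiable by the implicit function theorem. Differentiating $\mu_\theta\Phi_\theta'(u_\theta)=0$ shows that $\partial_\theta u_\theta$ solves (19) with $\rho=-\frac12(\log2)\,r$ and with an $f$ formed from the probabilities $\omega_Z$. Thus $\varrho\le C$, which proves the second claim.

The Newton error $w=u^+-u_\theta$ satisfies
$$\Phi_\theta''(u)w=\Phi_\theta''(u)(u-u_\theta)-\Phi_\theta'(u)+\Phi_\theta'(u_\theta).$$
The quadratic part of $\Phi_\theta$ cancels on the right. Each summand of (8) depends on at most $\nu$ slacks. Its third derivatives with respect to their relative changes are bounded in terms of $\nu$. So $w$ solves (19) with $\rho=0$ and $|f|_\infty\le C\|u-u_\theta\|_\theta^2$. The third claim follows from (20). □

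## 5 A short-step pathfollowing method

The method has two parameters: the constant $\kappa$ of the barrier, and the number $L$ of steps per halving of $\mu$. The reduction factor per step is $\sigma=2^{-1/L}$.

**Algorithm 5.1.** Start from $u^0$. For $j=0,1,2,\dots$:

1. If $j=nL$ for an integer $n$, construct $\Psi_n$ from $\bar u_n=u^j$.
2. Set $\theta=(j+1)/L$, so that $\mu_\theta=\sigma^{j+1}\mu_0$.
3. Set $u^{j+1}=u^j-\Phi_\theta''(u^j)^{-1}\Phi_\theta'(u^j)$.

Step 1 uses only the current slacks and the orders of the constraints. Step 3 solves one linear-quadratic control problem without inequalities. Its cost functional contains additional point evaluations at $O(\mu^{-1/3})$ nodes, and only nodes in a common cell are coupled.

**Theorem 5.2.** *Assume (A1)–(A4), and let $\mu_0$ be as in Section 4.2. There is $\kappa_0$ such that, for every $\kappa\ge4\kappa_0$ and all sufficiently large $L$, Algorithm 5.1 is well defined and its iterates are strictly feasible. The controls $u^j$ and their states $y^j$ satisfy*
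$$\|y^j-y^*\|_{L_\infty}\le C\sigma^{j/2},\qquad0\le J(u^j)-J(u^*)\le C\sigma^{j/2},\qquad\|u^j-u^*\|_2\le C\sigma^{j/3},$$
*where $y^*$ is the optimal state and $C$ does not depend on $j$.*

*Proof.* We show by induction that
$$\|u^j-u_{j/L}\|_{j/L}\le1/L. \tag{21}$$
This is trivial for $j=0$. Suppose that (21) holds up to some $j$ with $nL\le j<(n+1)L$. If $1/L\le\epsilon_0$, the hypotheses of Theorem 4.8 are satisfied for this $n$. By Theorem 4.7, the norms $\|\cdot\|_\theta$ for $n\le\theta\le n+1$ are equivalent, with constants independent of $n$.

Let $\theta=(j+1)/L$. The second claim of Theorem 4.8 gives $\|u^j-u_\theta\|_\theta\le C/L$. For large $L$ the third claim applies and yields
$$\|u^{j+1}-u_\theta\|_\theta+\mu_\theta^{-1/3}\|u^{j+1}-u_\theta\|_2\le C/L^2\le1/L .$$
This completes the induction and shows that all iterates are strictly feasible.

The points $u_{j/L}$ are central. With $\mu=\sigma^j\mu_0$, Lemma 4.4 and Theorem 4.7 therefore give
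$$\|u^j-u^*\|_2\le C\mu^{1/3},\qquad[u^j-u^*]\le C\sqrt\mu .$$
By the variation of constants formula and (3), $\|y^j-y^*\|_{L_\infty}\le C[u^j-u^*]$. Finally, (2) gives
$$J(u^j)-J(u^*)=\int(s(u^j)-s^*)\,d\eta^*+\tfrac12\langle H(u^j-u^*),u^j-u^*\rangle\le C\sqrt\mu .\qquad□$$

## References

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] J.F. Bonnans and A. Hermant. Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26:561–598, 2009.

[3] S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.*, 14:616–619, 1977.

[4] R.A. DeVore and G.G. Lorentz. *Constructive Approximation*. Springer, 1993.

[5] A.L. Dontchev and W.W. Hager. Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.*, 36:698–718, 1998.

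[6] S.A. Goreinov and E.E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280:47–51, 2001.

[7] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[8] Y.T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[9] I.P.A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[10] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[11] H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.*, 31:85–99, 1980.

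[12] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[13] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[14] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[15] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[16] P.M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 73:291–341, 1996.

[17] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005. Preprint: ZIB-Report 03-35, 2003.
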